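# Oracle Lower Bounds for Influence Diagnostics: The Sign Costs as Much as the Solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence diagnostics are computed by solving a linear system, but what is reported is usually one number, or only its sign. We show that asking for less does not lower the worst-case cost. Take $n$ samples with Hessians of rank at most $r$ and condition number $\kappa\ge n$. Deciding whether a datapoint raises or lowers a test function takes $\min\{nr,\sqrt{n\kappa}\}$ Hessian-vector products, up to a factor $\log^6 n$. The lower bound covers all randomized algorithms, even when the influence is promised to be within 1% of its largest possible magnitude. We obtain the same rate for Cook's distance and for the most influential subset, and we determine the total cost of estimating the population influence up to logarithms. The hard instances are least squares problems whose dimension does not exceed the rate.

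## 1 INTRODUCTION

Influence functions are used to trace a prediction back to training data (Koh and Liang, 2017) and to check whether a conclusion survives the removal of a few observations (Broderick et al., 2020). In large models, most of the work goes into products of a vector with the Hessian of a single sample.

Fisher, Liu, Pillutla, Choi and Harchaoui (2022) counted these products for several solvers. Their best general bound for a fixed sample, attained by accelerated SVRG, is $n+\sqrt{n\kappa}$ up to logarithms. It pays for the whole influence vector. However, their language model experiments report one inner product of that vector, and their subset influence is also a scalar. It is natural to hope that scalars are cheaper.

Existing lower bounds leave room for this hope. The factor $\sqrt n$ is usually forced by placing $n$ independent problems in orthogonal subspaces. A scalar diagnostic of such an instance is an average of $n$ comparable terms, so solving a few of the problems estimates it. Lower bounds for a single matrix stop at about $\sqrt\kappa$. At $\kappa=n^2$, the cost of a scalar could therefore lie anywhere between $n$ and $n^{3/2}$.

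We show that it lies at the upper end. The proof combines two constructions. The first is a nearly well-conditioned problem in which the sign of an influence stays hidden until a constant fraction of the samples is known. The second adds about $m$ nuisance parameters to each sample. They leave the influence essentially unchanged, raise the cost of learning about a sample to about $m$ products, and multiply the condition number by about $m^2$.

**Outline.** Section 2 defines the diagnostics and the oracle. Section 3 gives the bounds for a single point, and Section 4 treats subsets and discusses related work. The appendices contain the full proofs.

## 2 INFLUENCE FUNCTIONS AND THE ORACLE MODEL

Let $\theta_n\in\mathbb R^p$ minimize $\frac1n\sum_i\ell(Z_i,\theta)$ for a convex loss $\ell$. For a point $z$ and a test function $h$, write
$$A_i=\nabla^2\ell(Z_i,\theta_n),\qquad H=\frac1n\sum_{i=1}^nA_i,\qquad g=\nabla\ell(z,\theta_n),\qquad w=\nabla h(\theta_n).$$
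We use $\|u\|_H^2=u^\top Hu$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Scalar Diagnostics.** The influence function is $I_n(z)=-H^{-1}g$. Up to normalization, Cook's distance is $\|I_n(z)\|_H^2$. The influence on $h$ and its normalized version are
$$G_n(z)=-w^\top H^{-1}g,\qquad \rho=\frac{G_n(z)}{\|g\|_{H^{-1}}\|w\|_{H^{-1}}}\in[-1,1].$$
The number $\rho$ is affine-invariant. When $|\rho|$ is near $1$, the influence is almost as large as the two gradients allow.

**Oracle Model.** An algorithm receives $\theta_n$, $g$, $w$, all gradients $g_i=\nabla\ell(Z_i,\theta_n)$, and the constants in the assumptions below. A *call* submits an index $i$ and any vector $v$, and returns $A_iv$. Calls may be adaptive and randomized, and all other computation is free. The *complexity* of a task is the least number of calls with which some algorithm succeeds with probability $2/3$ on every instance.

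## 3 COMPLEXITY OF INFLUENCE ESTIMATION

### 3.1 Computational Bounds

**Assumptions.** We use the smoothness and conditioning assumptions of Fisher et al., and also keep track of the rank.

(a) $0\preceq A_i\preceq L\mathbf I$ for all $i$, and $H\succeq(L/\kappa)\mathbf I$.

(b) Each $A_i$ has rank at most $r$.

**Example.** Least squares with $r$ outputs has loss $\frac12\|\mathbf X_i\theta-\mathbf y_i\|^2$ with $\mathbf X_i\in\mathbb R^{r\times p}$, and satisfies (b). Our hard instances have this form. They are pseudo self-concordant, and a gradient at any $\theta$ can be simulated with one call.

**Theorem 1.** *Let $\gamma\in(0,1/2]$, $n\ge C$ and $\gamma\kappa\ge C$, and put*
$$T=\min\{nr,\ \sqrt{n\gamma\kappa},\ \gamma\kappa\}.$$
*Under (a), (b) and the promise $|\rho|\ge1-\gamma$, the complexity of finding the sign of $G_n(z)$ lies between $cT/\log^6n$ and $CT$. The lower bound already holds in dimension at most $T$.*

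The upper bound comes from damping the Hessian and running a standard solver. The lower bound rests on the following family. Let $y_i=(-1)^{i+1}$, except that $y_n=0$ when $n$ is odd.

**Proposition 2.** *Let $n\ge C$, $k=\lceil4\log_2n\rceil$, $m\ge10k$ and $\gamma\in(0,1/2]$. There are a random least squares problem and two linear functions $s,h$ of its parameter, generated from a uniform sign $\sigma$, with the following properties.*

*(i) Each sample has at most $Cmk^4$ outputs, and $n\le p\le Cnmk^4$. Moreover, $\theta_n=0$ and $g_i=-\frac{\gamma}{kn}y_i\nabla s$.*

*(ii) With probability at least $0.98$, we have $\frac{c\gamma}{mk^{10}}\mathbf I\preceq nH\preceq Cm\mathbf I$, and the Gram matrix of $\nabla s,\nabla h$ in the inner product $H^{-1}$ is*
$$\frac{kn}{\gamma}\left[\begin{pmatrix}1&\tau\\ \tau&\tau^2+\gamma\end{pmatrix}+E\right],\qquad 0.999\le\sigma\tau\le1,\quad \max_{a,b}|E_{ab}|\le\frac{\gamma}{1000}.\tag{1}$$

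*(iii) An algorithm that knows $s,h$ and makes at most $cnm/k$ calls guesses $\sigma$ with probability at most $0.52$.*

*Proof Sketch.* The number $\tau$ is a matrix element of a product of $k$ orthogonal layers, and each sample holds one small block of one layer. We plant the sign by sending a Gaussian vector through the layers. Unknown blocks refresh most of this vector, so hypercontractivity makes its two ends nearly independent.

One call could still reveal a block. We therefore add an entry of the inverse of a private Wishart matrix to each of its coefficients. This term cancels when the nuisance parameters are minimized out, but removing it takes about $m/k$ calls. The full proof is in Appendix B. ∎

**Corollary 3.** *Let $n\ge C$.*

*(i) If $\min\{r,\sqrt{\kappa/n}\}\ge C\log^6n$, the complexity of estimating Cook's distance within a factor $10$ lies between $cT_0/\log^6n$ and $CT_0$, where $T_0=\min\{nr,\sqrt{n\kappa}\}$.*

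*(ii) Replace (b) by the decay $\lambda_i(H)\le Li^{-\beta}$, where $\beta\ge1$. If $T_\beta=(n^2\kappa)^{1/(\beta+2)}$ is at least $Cn\log^6n$, then finding the sign under the promise $|\rho|\ge0.99$ takes at least $cT_\beta/\log^6n$ calls.*

### 3.2 Total Error Bounds

Now the algorithm may draw independent samples and query each of them repeatedly. To isolate the cost of the diagnostic, we give it the population minimizer $\theta_\star$ and evaluate all derivatives there. The Hessian $A$ of a sample has mean $H_\star\succeq(L/\kappa)\mathbf I$. It has rank at most $r$ and satisfies $0\preceq A\preceq L\mathbf I$ and $A\preceq MH_\star$. The last condition is the bounded Hessian assumption of Fisher et al., taken at $\theta_\star$. The target is $G(z)=-w^\top H_\star^{-1}g$.

**Theorem 4.** *Let $C\le M\le\kappa$ and $\varepsilon\le c$, and put $T_\star=\min\{Mr,\sqrt{M\kappa}\}$. The complexity of achieving $|\hat G-G(z)|^2\le\varepsilon\|g\|^2_{H_\star^{-1}}\|w\|^2_{H_\star^{-1}}$ lies between*
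$$c\Big(\frac M\varepsilon+\frac{T_\star}{\log^6M}\Big)\qquad\text{and}\qquad C\Big(\frac M\varepsilon+T_\star\log(Mr)\Big)\log\frac1\varepsilon .$$

**Table 1.** Numbers of calls with no rank restriction, omitting logarithms. Here $\sigma_\star^2$ is the SGD noise constant of Fisher et al., taken relative to the squared norm of the influence vector.

| Setting | Their upper bound (vector) | Our lower bound (scalar) | Matched here |
|---|---|---|---|
| Fixed sample, $\kappa\ge n$ | $\sqrt{n\kappa}$ | $\sqrt{n\kappa}$ | yes |
| Total error | $\sigma_\star^2/\varepsilon+\kappa$ (SGD) | $M/\varepsilon+\sqrt{M\kappa}$ | yes |
| Decay $i^{-\beta}$, $\beta>1$ | $n\kappa^{1/(\beta-1)}$ (low rank) | $(n^2\kappa)^{1/(\beta+2)}$ | no |

**Acceleration Is Optimal for a Single Bit.** Take $\gamma=0.01$ and $r\ge\sqrt{\kappa/n}\ge1$. No method improves on accelerated SVRG by more than logarithms, even if it only has to tell a very helpful point from a very harmful one.

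**Rank Sets the Threshold.** When $r\le\sqrt{\kappa/n}$, it is nearly optimal to recover every $A_i$ in full. This covers generalized linear models with a scalar response.

**Full Batch Methods Can Be Optimal.** In Proposition 2, the ratio $\lambda_{\max}(H)/\lambda_{\min}(H)$ is at most $Cm^2k^{10}/\gamma$. For constant $\gamma$, the conjugate gradient method therefore uses $O(nmk^5)$ calls. No stochastic method gains more than $O(\log^6 n)$ over it on these instances.

## 4 MOST INFLUENTIAL DATA SUBSETS

Since $\sum_ig_i=0$, the linearized effect on $h$ of deleting a set $U$ of samples is
$$\Delta(U)=-\frac1{n-|U|}\sum_{i\in U}G_n(Z_i).$$
The maximum subset influence is $I_{\alpha,n}(h)=\max_{|U|\le\alpha n}\Delta(U)$. By Cauchy–Schwarz it is at most
$$\bar\Delta=\frac{\alpha}{1-\alpha}\,\|w\|_{H^{-1}}\max_i\|g_i\|_{H^{-1}}.$$

**Theorem 5.** *In the setting of Corollary 3(i), let $\alpha\le1/2$ with $\alpha n$ a positive integer. Each of the following tasks has complexity between $cT_0/\log^6n$ and $CT_0$:*

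*(i) estimating $I_{\alpha,n}(h)$ within $\bar\Delta/2$;*

*(ii) finding $U$ with $|U|\le\alpha n$ and $\Delta(U)\ge I_{\alpha,n}(h)-\bar\Delta/2$.*

The proof shows more. On the hard instances the best subset has effect at least $0.99\bar\Delta$, yet it is just as costly to find any subset with a positive effect.

**Related Work.** Woodworth and Srebro (2016) proved the $\sqrt{n\kappa}$ lower bound for randomized finite-sum minimization, using nonquadratic losses on orthogonal subspaces. Arjevani and Shamir (2017) treated quadratics under restrictions on the algorithm. Both results concern a vector output. For a single matrix, lower bounds against all randomized algorithms were given by Simchowitz (2018), Braverman et al. (2020), Chewi et al. (2024), Dereziński et al. (2026) and Shamir (2026). Some of them cover scalars such as the trace of the inverse, but they do not grow with $n$. We know of no earlier lower bound for a finite-sum scalar at constant accuracy that exceeds $n+\sqrt\kappa$ by more than logarithms.

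We borrow several ideas. That a Wishart matrix retains a Wishart Schur complement under adaptive queries is due to Braverman et al. Writing a matrix product as a linear system follows Harrow et al. (2009), and Montanaro and Shao (2024) used such a reduction for entry queries. Our layered product is a block version of Forrelation (Aaronson and Ambainis, 2015), and its planted distribution adapts that of Tal (2020).

The bounds of Tal, Bansal and Sinha (2021), and Sherstov et al. (2021) concern a signal of size $2^{-O(k)}$. We need a constant signal with $k\asymp\log n$, and obtain it from Nelson's inequality. The marking step in Appendix B is in the spirit of the junta decompositions of Göös et al. (2016).

The upper bounds use known methods. A rate of the form in Theorem 4 appears for least squares in Jain et al. (2018), and preconditioning with a subsampled Hessian appears in Agarwal et al. (2017).

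## 5 CONCLUSION

Under smoothness and conditioning assumptions alone, the accelerated SVRG bound of Fisher et al. cannot be improved beyond logarithms by asking only for a number, a subset or a sign. In their total error bound for SGD, the term $\kappa$ can be lowered to about $\sqrt{M\kappa}$ and no further. These statements are worst-case and count only oracle calls. We have not optimized the factor $\log^6n$, and we do not prove a matching upper bound under eigenvalue decay.

# Appendix

## A Proofs of the Complexity Bounds

We write $\mu=L/\kappa$ and $H_\lambda=H+\lambda\mathbf I$. The published tools (T1)–(T5) are stated in Appendix C.

### A.1 Proof of Theorem 1

**Step 1. Upper bound.** For the analysis, scale $g,w$ to unit $H^{-1}$-norm and choose the sign of $w$ so that $w^\top H^{-1}g\ge1-\gamma$. Let $\lambda=\mu/(4\gamma)$. Since $H\preceq H_\lambda\preceq(1+\frac1{4\gamma})H$,
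$$\frac{\|g-w\|^2_{H_\lambda^{-1}}}{\|g+w\|^2_{H_\lambda^{-1}}}\le\Big(1+\frac1{4\gamma}\Big)\frac{\gamma}{2-\gamma}\le\frac12 .$$
By polarization, $w^\top H_\lambda^{-1}g\ge\frac13\|g\|_{H_\lambda^{-1}}\|w\|_{H_\lambda^{-1}}$. Lemma 6 below uses $O(T)$ calls and, with probability $0.99$, returns $u$ with $\|u-H_\lambda^{-1}g\|_{H_\lambda}\le\frac1{10}\|g\|_{H_\lambda^{-1}}$. Then $w^\top u$ has the sign of $w^\top H^{-1}g$.

**Step 2. A lower bound of order $\min\{n,\gamma\kappa\}$.** Take $p=2$, $L=\kappa$, $g=e_1$ and $w=e_2$. Let $A_i=4e_1e_1^\top$ for odd $i$ and $A_i=4e_2e_2^\top$ for even $i$. Replace a uniformly random set of $j=\lceil8n/(\gamma\kappa)\rceil\le n/8$ of these by $\frac\kappa2(e_1+\sigma e_2)(e_1+\sigma e_2)^\top$, for a uniform sign $\sigma$. Then
$$H=\begin{pmatrix}\mu_1+t&\sigma t\\ \sigma t&\mu_2+t\end{pmatrix},\qquad \mu_1,\mu_2\in[1,4],\quad t\ge4/\gamma .$$
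Hence $\sigma\rho\ge t/(t+4)\ge1-\gamma$. With $q$ calls an algorithm meets a replaced sample with probability at most $qj/n$, and otherwise learns nothing about $\sigma$. Thus $q\ge n/(3j)\ge c\min\{n,\gamma\kappa\}$.

**Step 3. The main lower bound.** Let $m=\lfloor c\min\{r,\sqrt{\gamma\kappa/n}\}/k^5\rfloor$ with $c$ small. If $m<10k$, then $T\le Ck^6\min\{n,\gamma\kappa\}$ and Step 2 suffices.

Otherwise apply Proposition 2 with $z=Z_1$. The ranks are at most $r$ and the dimension is at most $T$. On the event in (ii), the bound $A_i\preceq nH$ shows that (a) holds, since $Cnm^2k^{10}/\gamma\le\kappa$.

The bracket in (1) has determinant at most $1.01\gamma$, and its diagonal entries have product at least $0.99$. So $\rho^2\ge1-1.03\gamma\ge(1-\gamma)^2$. Also $G_n(Z_1)=\tau+E_{12}$ has sign $\sigma$. A correct algorithm therefore guesses $\sigma$ with probability at least $0.98\cdot\frac23>0.52$. By (iii) it makes at least $cnm/k\ge cT/k^6$ calls. ∎

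### A.2 Proofs of Corollary 3 and Theorem 5

**Step 1. Upper bounds.** Take $\lambda=\mu/10$, so that $\|H_\lambda^{-1}v-H^{-1}v\|_H\le\frac1{10}\|v\|_{H^{-1}}$ for all $v$. With $O(T_0)$ calls, Lemma 6 gives $\|u-H^{-1}v\|_H\le\frac15\|v\|_{H^{-1}}$ with probability $0.99$.

For $v=g$, the number $g^\top u$ estimates Cook's distance within 20%. For $v=w$, the scores $-u^\top g_i$ estimate every $\Delta(U)$ with $|U|\le\alpha n$ within $\bar\Delta/5$. This solves both subset tasks.

**Step 2. Lower bounds.** Use Proposition 2 with $\gamma=10^{-3}$ and $m$ as in A.1. Our hypothesis ensures $m\ge10k$. It suffices to recover $\sigma$ from a correct answer on the event in (ii).

For Cook's distance, let $z$ have loss $\frac12(s+h+1)^2$, so that $g=\nabla s+\nabla h$. By (1), $\frac\gamma{kn}\|g\|_{H^{-1}}^2$ is at least $3.99$ if $\sigma=1$ and at most $0.002$ if $\sigma=-1$.

For Theorem 5(i), use the test function $s+h$ and measure in units of $\alpha/(1-\alpha)$. If $\sigma=1$, then $I_{\alpha,n}\ge1.99$ and $\bar\Delta\le2.01$. If $\sigma=-1$, then $I_{\alpha,n}\le\bar\Delta\le0.04$. A correct estimate exceeds $1/2$ exactly when $\sigma=1$.

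For Theorem 5(ii), use the test function $h$. Then $G_n(Z_i)=y_i(\tau+E_{12})$ and $I_{\alpha,n}(h)\ge0.99\bar\Delta$. A correct $U$ has $\Delta(U)>0$, so $\sigma$ is the sign of $-\sum_{i\in U}y_i$.

**Step 3. Eigenvalue decay.** Take $\gamma=0.01$ and $m=\lfloor cT_\beta/(nk^5)\rfloor\ge10k$. Set $L=Cmp^\beta/n$. On the event in (ii), $A_i\preceq L\mathbf I$ because $p\ge n$, and $\lambda_i(H)\le Cm/n\le Li^{-\beta}$. Moreover,
$$L/\lambda_{\min}(H)\le Cm^2k^{10}(Cnmk^4)^\beta\le n^{-2}(Cnmk^5)^{\beta+2}\le\kappa .$$
As in A.1, at least $cnm/k$ calls are needed. ∎

### A.3 Proof of Theorem 4

**Step 1. Lower bound.** The uniform distribution on a sample of size $n=\lfloor M\rfloor$ satisfies $A\preceq MH_\star$. Theorem 1 with $\gamma=1/2$ therefore gives the term $T_\star/\log^6M$.

For the other term, take $p=1$, $g=w=1$ and $A\in\{1,M\}$, with $\mathbb P(A=M)=(1\pm10\sqrt\varepsilon)/M$. The two values of $H_\star$ have ratio at least $1+5\sqrt\varepsilon$, so no answer is correct for both. The two laws have Kullback–Leibler divergence $O(\varepsilon/M)$. By Pinsker's inequality, $cM/\varepsilon$ samples must be queried.

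**Step 2. Upper bound.** We have $p=\mathbb E\operatorname{Tr}(H_\star^{-1}A)\le Mr$. By (T5), the mean $\hat H$ of $CM\log(Mr)$ samples satisfies $0.9H_\star\preceq\hat H+\frac\mu{10}\mathbf I\preceq1.2H_\star$ with probability $0.99$. Condition on such a sample. Lemma 6 then gives a randomized map $\mathcal S$, costing $O(T_\star\log(Mr))$ calls, with
$$\mathbb E\|\mathcal S(v)-H_\star^{-1}v\|_{H_\star}^2\le\tfrac1{25}\|v\|^2_{H_\star^{-1}}.$$

Start at $u_0=0$ and iterate $u_{t+1}=u_t-\mathcal S(H^{(t)}u_t+g)$, where $H^{(t)}$ averages $b=\lceil10^4M/\varepsilon\rceil$ fresh samples. Since $\mathbb E[AH_\star^{-1}A]\preceq MH_\star$, the noise $(H^{(t)}-H_\star)u$ has mean squared $H_\star^{-1}$-norm at most $M\|u\|_{H_\star}^2/b$.

Let $\delta_t^2=\mathbb E\|u_t+H_\star^{-1}g\|^2_{H_\star}/\|g\|^2_{H_\star^{-1}}$. Then
$$\delta_{t+1}\le\delta_t/5+1.2\sqrt{M/b}\,(1+\delta_t)\le\delta_t/2+0.012\sqrt\varepsilon .$$
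After $O(\log(1/\varepsilon))$ steps, $\delta_t\le\sqrt\varepsilon/10$. Return $w^\top u_t$ and apply Markov's inequality. ∎

### A.4 Intermediate Results

**Lemma 6.** *Suppose $0\preceq A_i\preceq L\mathbf I$ and (b) hold, and let $0<\lambda\le L$. For any $v$, with $O(\min\{nr,\sqrt{nL/\lambda},L/\lambda\})$ calls one can find $u$ such that $\mathbb E\|u-H_\lambda^{-1}v\|^2_{H_\lambda}\le10^{-4}\|v\|^2_{H_\lambda^{-1}}$.*

*Proof.* For a Gaussian $\Omega\in\mathbb R^{p\times r}$, almost surely $A_i=A_i\Omega(\Omega^\top A_i\Omega)^+\Omega^\top A_i$. This gives the bound $nr$. If $L/\lambda\ge n$, then (T4) gives $\sqrt{nL/\lambda}$.

Otherwise run SGD from $0$ with step $\eta\le1/(4L)$. With $u_\star=H_\lambda^{-1}v$ and $e_t=u_t-u_\star$,
$$\mathbb E[\|e_{t+1}\|^2\mid e_t]\le\|e_t\|^2-2\eta\|e_t\|^2_{H_\lambda}+4L\eta^2\big(\|e_t\|_{H_\lambda}^2+\|u_\star\|^2_{H_\lambda}\big).$$
Summing shows that the average of $t$ iterates has mean squared $H_\lambda$-error at most $(\frac1{\eta\lambda t}+4L\eta)\|u_\star\|_{H_\lambda}^2$. Take $\eta=c/L$ and $t=CL/\lambda$. ∎

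## B The Hard Instances

### B.1 Setup

Let $B=\lfloor n/k\rfloor$, $d=C_1k^2$, $N=Bd$ and $\Gamma^2=C_2d^2k^4$, where $C_1,C_2$ are large absolute integers. We split vectors in $\mathbb R^N$ into $B$ blocks of length $d$. Lemma 7 provides a fixed orthogonal $F\in\mathbb R^{N\times N}$ whose submatrices on at most $B/1000$ row blocks and at most $B/1000$ column blocks have norm at most $1/2$.

Fix a $0.01$-net $\mathcal N$ of the unit sphere in $\mathbb R^N$ with $|\mathcal N|\le300^N$. Let $\operatorname{rd}(X)$ be the point of $\mathcal N$ nearest to $X/\|X\|$.

**The Layers.** Draw independent Haar matrices $D_{t,j}\in O(d)$ for $t\le k$ and $j\le B$. Put $D_t=\operatorname{Diag}(D_{t,1},\dots,D_{t,B})$ and $\Phi=D_kF\cdots D_1F$. Independently draw a standard Gaussian $X_0\in\mathbb R^N$ and radii $R_{t,j}\sim\chi_d$. Define
$$X_{t,j}=R_{t,j}\,D_{t,j}\frac{(FX_{t-1})_j}{\|(FX_{t-1})_j\|},\qquad \xi=\operatorname{rd}(X_0),\qquad\zeta=\operatorname{rd}(\sigma X_k),\qquad\tau=\zeta^\top\Phi\xi .$$
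Given $D$, each $X_t$ is standard Gaussian. For $x=(s,x_1,\dots,x_k)\in\mathbb R\times(\mathbb R^N)^k$, set $x_0=s\xi$ and
$$Q_0(x)=\frac\gamma ks^2+\sum_{t,j}\|x_{t,j}-D_{t,j}(Fx_{t-1})_j\|^2,\qquad h=\zeta^\top x_k .$$
We identify the pairs $(t,j)$ with $kB\ge n/2$ of the samples.

**The Masks.** For $D\in O(d)$ and $v,v'\in\mathbb R^d$, expanding the squares gives
$$\|v-Dv'\|^2=\sum_{a,b=1}^d\sum_\pm\frac12\Big(\frac1d\mp D_{ab}\Big)(v_a\pm v'_b)^2 .$$
So the term of sample $i=(t,j)$ equals $\sum_{l\in J_i}a_l\phi_l(x)^2$, where the index sets $J_i$ are disjoint and have size $2d^2$. Each $a_l\in[-1,1]$ depends only on $D_{t,j}$. The linear forms $\phi_l$ depend only on $\xi$, and $\sum_l\phi_l(x)^2\le4d\|x\|^2$, summing over all samples.

For each $l$, introduce a nuisance parameter $u_l\in\mathbb R^m$ and an independent matrix $W_l\sim\mathcal W(m,m+k)$. Let $O_l$ be $a_l+\Gamma^2(W_l^{-1})_{11}$ rounded up to a multiple of $\delta$. The mesh $\delta\le1/(4d)$ is chosen in Step 3. Define
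$$Q_i(x,u)=\sum_{l\in J_i}\Big[O_l\phi_l(x)^2+2\Gamma\phi_l(x)\,e_1^\top u_l+u_l^\top W_lu_l\Big].\tag{2}$$
Completing the square, with rounding errors $\delta_l\in[0,\delta)$, gives
$$Q_i=\|x_{t,j}-D_{t,j}(Fx_{t-1})_j\|^2+\sum_{l\in J_i}\Big[\delta_l\phi_l(x)^2+\big\|u_l+\Gamma\phi_l(x)W_l^{-1}e_1\big\|^2_{W_l}\Big].\tag{3}$$
Put $Q_i=0$ for the remaining samples. The parameter is $\theta=(Kx,u)$ with $K^2=\Gamma^2d/m$, and the losses are
$$\ell(Z_i,\theta)=\frac12Q_i(x,u)+\frac{\gamma}{2kn}(s-y_i)^2 .$$
Thus $nH$ is the matrix, in the coordinates $\theta$, of $Q=\frac\gamma ks^2+\sum_{i\ge1}Q_i$.

### B.2 Proof of Proposition 2

By (3), each loss is a sum of squares whose Hessian has rank at most $2d^2m+2d+1$. The form $Q$ is almost surely positive definite, and $\sum_iy_i=0$. Part (i) follows.

**Step 1. Control $\tau$.** The variance of $\chi_d$ is at most $1$, so
$$\mathbb E\|X_t-D_tFX_{t-1}\|^2=\sum_j\mathbb E\big(R_{t,j}-\|(FX_{t-1})_j\|\big)^2\le2B .$$
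The layers are orthogonal, so $\mathbb E\|X_k-\Phi X_0\|\le k\sqrt{2B}=\sqrt{2N/C_1}$. Also $\|X_0\|\ge\sqrt N/2$ with probability tending to one.

For large $C_1$, the unit vectors along $X_k$ and $\Phi X_0$ are therefore within $0.01$ of each other with probability $0.99$. In that case $\|\sigma\zeta-\Phi\xi\|\le0.03$, and so $\sigma\tau\ge0.999$.

**Step 2. Control the spectrum.** By (T2) and a Chernoff bound,
$$\mathbb P\big((W_l^{-1})_{11}>1\big)=\mathbb P(\chi^2_{k+1}<1)\le3\cdot2^{-k}.$$
There are at most $2d^2n$ masks, and $2^{-k}\le n^{-4}$. By (T3) and a union bound, with probability $0.99$ all of them satisfy
$$\frac{k^2}{60m}\mathbf I\preceq W_l\preceq12m\mathbf I,\qquad (W_l^{-1})_{11}\le1 .$$
On this event, (3) and $Q_0\le5\|x\|^2$ give
$$Q\le(6+8\Gamma^2d)\|x\|^2+24m\|u\|^2\le Cm\|\theta\|^2.$$

For the other direction, $\|x_t\|\le|s|+\sum_{t'}\|x_{t'}-D_{t'}Fx_{t'-1}\|$. By Cauchy–Schwarz, $\|x_t\|^2\le(k/\gamma+k)Q_0$. Hence
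$$\|x\|^2\le3k^2Q_0/\gamma\le3k^2Q/\gamma .\tag{4}$$
By (3) again,
$$\frac{k^2}{60m}\|u\|^2\le\sum_l\|u_l\|_{W_l}^2\le2Q+8\Gamma^2d\|x\|^2.$$
Since $m\ge k$ and $\Gamma^2d\le Ck^{10}$, we conclude that $\|\theta\|^2\le Cmk^{10}Q/\gamma$.

**Step 3. Compute the Gram matrix.** The Gram matrix of $s,h$ for the inverse of $Q$ is their covariance under the density proportional to $e^{-Q/2}$. By (3), integrating out $u$ replaces $Q$ by $Q_0+\sum_l\delta_l\phi_l^2$. By (4), this form lies between $Q_0$ and $(1+12dk^2\delta/\gamma)Q_0$.

Under the density proportional to $e^{-Q_0/2}$, the variable $s$ has variance $k/\gamma$. The innovations $x_t-D_tFx_{t-1}$ are standard Gaussian and independent of $s$ and of each other. Therefore $h$ equals $\tau s$ plus independent noise of variance $k$. This gives (1) once $\delta$ is small enough in terms of $n$ and $\gamma$, and proves (ii).

**Step 4. Factor the likelihood.** For (iii), we may fix the algorithm's random seed. We give it $\xi$, $\zeta$ and $O=(O_l)$. By (2), a call to sample $i$ can then be answered from one product with each $W_l$, $l\in J_i$. We reveal these products and call their record $\mathcal T$.

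For a fixed array $o$ of multiples of $\delta$, run the algorithm with $o$ in place of $O$. Let $\nu_{\xi,\zeta,o}$ be the law of $\mathcal T$ in this run. Each product involves one matrix and a vector determined by the past, so the $W_l$ remain independent given $\mathcal T$. Put
$$\Lambda_l(a)=\mathbb P\big(o_l-\delta<a+\Gamma^2(W_l^{-1})_{11}\le o_l\ \big|\ \mathcal T\big).$$
On $\{O=o\}$ this run coincides with the true one. Given $(\sigma,D,\xi,\zeta)$, the true law of $(O,\mathcal T)$ is therefore
$$\nu_{\xi,\zeta,o}(\mathrm d\mathcal T)\prod_l\Lambda_l(a_l).$$

Call $l$ *light* if its sample received at most $m/k$ calls. Let $\underline\Lambda_l=\min_{|a|\le1}\Lambda_l(a)$ if $l$ is light, and $\underline\Lambda_l=0$ otherwise. After the true run, *mark* each $l$ independently with probability $1-\underline\Lambda_l/\Lambda_l(a_l)$.

Let $\mathcal M$ be the marked set, and let $S$ be the set of samples that contain a marked index. The conditional law of $(O,\mathcal T,\mathcal M)$ is
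$$\nu_{\xi,\zeta,o}(\mathrm d\mathcal T)\,\Psi,\qquad\Psi=\prod_{l\notin\mathcal M}\underline\Lambda_l\prod_{l\in\mathcal M}\big(\Lambda_l(a_l)-\underline\Lambda_l\big).\tag{5}$$
For fixed $(\xi,\zeta,o,\mathcal T,\mathcal M)$, the factor $\Psi$ is a nonnegative function of $D_S=(D_{t,j})_{(t,j)\in S}$ alone.

**Step 5. Few samples are marked.** Fix $(\sigma,D,\xi,\zeta)$ and an index $l$. If $l$ is light, Lemma 9 shows that $(W_l^{-1})_{11}$ has a conditional density with Lipschitz constant $\mathcal K_l$. Hence
$$\Lambda_l(a_l)-\underline\Lambda_l\le2\delta\,\mathcal K_l/\Gamma^4 .$$

For fixed $o_l$, the measure $\nu_{\xi,\zeta,o}(\mathrm d\mathcal T)\prod_{l'\ne l}\Lambda_{l'}(a_{l'})$ is a probability law on $\mathcal T$ and the other entries of $o$. It describes the run in which only $O_l$ is replaced by a constant. In that run the algorithm's initial information is independent of $W_l$. So Lemma 9 bounds the mean of $\mathcal K_l\mathbf 1\{l\text{ light}\}$ by $Ck^4$.

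There are at most $2\Gamma^2/\delta$ values of $o_l$ in $[-1,\Gamma^2+2]$, and $O_l$ falls outside this interval with probability at most $3\cdot2^{-k}$. Summing over $o_l$ yields
$$\mathbb P(l\text{ is light and marked})\le Ck^4/\Gamma^2+3\cdot2^{-k}.$$
With $q\le cnm/k$ calls, at most $cn$ samples receive more than $m/k$ calls. Thus
$$\mathbb E|S|\le n\big(c+C/C_2+6d^22^{-k}\big).$$
Take $c$ small and $C_2,n$ large. Markov's inequality gives $\mathbb P(|S|>n/16000)\le0.01$.

**Step 6. Conclusion.** Average (5) over $D$. On $\{|S|\le n/16000\}$, Lemma 8 shows that for either value of $\sigma$, the law of $(\xi,\zeta,O,\mathcal T,\mathcal M)$ is dominated by the measure
$$\bar\pi(\xi,\zeta)\,\nu_{\xi,\zeta,o}(\mathrm d\mathcal T)\,\mathbb E_D[\Psi].$$
This measure does not depend on $\sigma$. Since (5) has mass one for every $D,\xi,\zeta$, its total mass is $\sum\bar\pi\le1.01$.

The events that the algorithm answers $+1$ and that it answers $-1$ are disjoint. Its success probabilities under $\sigma=1$ and $\sigma=-1$ therefore sum to at most $1.01+2\cdot0.01$. This proves (iii). ∎

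### B.3 Intermediate Results

**Lemma 7.** *The matrix $F$ of B.1 exists.*

*Proof.* Take $F=F_0\otimes\mathbf I_d$ with $F_0$ Haar in $O(B)$. For each set of $\lfloor B/1000\rfloor$ coordinates, choose a $1/4$-net of the unit vectors supported there. These nets can be chosen with at most $(9000e)^{B/1000}\le e^{0.011B}$ points in total.

For fixed unit vectors, $\mathbb P(v^\top F_0v'>1/4)\le e^{-B/32}$. By a union bound, some $F_0$ has $v^\top F_0v'\le1/4$ for all pairs of net points. The norm of a matrix is at most twice its maximum over a pair of $1/4$-nets. ∎

**Lemma 8.** *There is $\bar\pi:\mathcal N^2\to[0,\infty)$ with $\sum\bar\pi\le1.01$ such that, for every fixed set $S$ of at most $n/16000$ pairs $(t,j)$ and all $v,v'\in\mathcal N$,*
$$\mathbb P(\xi=v,\ \zeta=v'\mid\sigma,D_S)\le\bar\pi(v,v').$$

*Proof.* Condition on $\sigma$ and $D_S$. Let $S_t=\{j:(t,j)\in S\}$, $Y_t=(FX_{t-1})_{S_t}$ and $Y'_t=(X_t)_{S_t}$. For $j\notin S_t$, the matrix $D_{t,j}$ is still Haar. So $X_{t,j}$ is a standard Gaussian vector independent of the past and of the other blocks. Therefore
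$$X_0\to Y_1\to Y_1'\to Y_2\to\dots\to Y_k'\to X_k$$
is a Markov chain. Each pair $(Y'_t,Y_{t+1})$ is jointly Gaussian, with standard marginals and cross-covariance $F_{S_{t+1},S_t}$.

Since $|S|\le kB/8000$, at most $k/8$ layers have $|S_t|>B/1000$. So at least $k-1-k/4\ge k/2$ of these cross-covariances have norm at most $1/2$.

By (T1), conditional expectation across each such link is a contraction from $L^{1+a}$ to $L^{1+4a}$. Across every other link it is a contraction on $L^{1+a}$. With $\eta=2^{-k/2}\le n^{-2}$, composing the links gives
$$\big\|\mathbb E[f(X_k)\mid X_0]\big\|_{1+1/\eta}\le\|f(X_k)\|_{1+\eta}.$$
By Hölder's inequality,
$$\mathbb E[f_0(X_0)f(X_k)]\le\|f_0(X_0)\|_{1+\eta}\,\|f(X_k)\|_{1+\eta}.$$

Let $\pi$ be the law of $\operatorname{rd}(X)$ for a standard Gaussian $X$. Both $X_0$ and $\sigma X_k$ are standard Gaussian, so taking indicators proves the bound with $\bar\pi(v,v')=(\pi(v)\pi(v'))^{1/(1+\eta)}$. Finally, by concavity,
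$$\sum\bar\pi\le|\mathcal N|^{2\eta}\le300^{2N/n^2}\le1.01$$
for large $n$, because $N\le C_1nk$. ∎

**Lemma 9.** *Let $k\ge10$, $m\ge10k$ and $W\sim\mathcal W(m,m+k)$. Suppose a procedure whose randomness is independent of $W$ adaptively multiplies $W$ by vectors, and stops after $t$ products. On $\{t\le m/k\}$, the conditional law of $(W^{-1})_{11}$ has a $\mathcal K$-Lipschitz density. The density and $\mathcal K$ depend only on the recorded products, and $\mathbb E[\mathcal K\,\mathbf 1\{t\le m/k\}]\le Ck^4$.*

*Proof.* Queries in the span $V$ of earlier queries carry no information, so we may take the queries orthonormal. Write $W$ and $b=e_1$ in blocks along $V\oplus V^\perp$, and put
$$W_V=W_{22}-W_{21}W_{11}^{-1}W_{12},\qquad b_V=b_2-W_{21}W_{11}^{-1}b_1 .$$
Then $b^\top W^{-1}b=b_1^\top W_{11}^{-1}b_1+b_V^\top W_V^{-1}b_V$. The first term and $b_V$ are determined by the recorded products.

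Let $j=\dim V^\perp$, and suppose that $W_V\sim\mathcal W(j,j+k)$ given the past. Querying a unit vector $v\in V^\perp$ is equivalent to observing $W_Vv$. By (T2), $W_Vv=av+\sqrt a\,Y$, where $a\sim\chi^2_{j+k}$ and $Y$ is an independent standard Gaussian in the remaining $j-1$ dimensions. The next Schur complement is $\mathcal W(j-1,j-1+k)$ and independent of both. So the supposition holds at every step by induction. The new residual is
$$b'=b_\perp-\langle b_V,v\rangle\,Y/\sqrt a,$$
where $b_\perp$ is the part of $b_V$ orthogonal to $v$.

To show that the residual shrinks slowly, we use the following bound for a noncentral chi-square variable with $\nu>6$ degrees of freedom:
$$\mathbb E\big[\chi^2_\nu(\lambda)^{-2}\big]\le(\lambda+\nu-6)^{-2}.\tag{6}$$
Indeed, the left side is $\mathbb E[(\nu-2+2P)^{-1}(\nu-4+2P)^{-1}]$ with $P\sim\operatorname{Poisson}(\lambda/2)$. The identity $\lambda\,\mathbb Ef(P)=\mathbb E[2Pf(P-1)]$ gives, for positive decreasing $f$,
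$$(\lambda+\nu-6)\,\mathbb Ef(P)\le\mathbb E[(2P+\nu-6)f(P-1)].$$
Applying this first to the product above and then to $(\nu-4+2P)^{-1}$ proves (6).

Let $\omega=\langle b_V,v\rangle^2/\|b_V\|^2$. Given the past, (6) and convexity yield
$$\|b_V\|^4\,\mathbb E\big[\|b'\|^{-4}\mid a\big]\le\Big(1-\omega+\omega\frac{j-7}a\Big)^{-2}\le1-\omega+\frac{\omega a^2}{(j-7)^2}.$$
We have $\mathbb Ea^2\le(j+k+1)^2$, and $j\ge m/2$ during the first $m/k$ steps. Each of these steps therefore multiplies the conditional mean of $\|b_V\|^{-4}$ by at most $1+Ck/m$. Optional stopping gives
$$\mathbb E\big[\|b_V\|^{-4}\mathbf 1\{t\le m/k\}\big]\le(1+Ck/m)^{m/k}\le C.$$

By (T2), $b^\top W^{-1}b$ is conditionally a known constant plus $\|b_V\|^2/\chi^2_{k+1}$. Let $f_\nu$ denote the $\chi^2_\nu$ density. The density of $1/\chi^2_{k+1}$ is continuously differentiable on $\mathbb R$, and its derivative at $1/x$ is
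$$\tfrac12\big(x^4-(k+3)x^3\big)f_{k+1}(x).$$
This is at most $Ck^4$ in absolute value, since $xf_\nu(x)=\nu f_{\nu+2}(x)$ and $f_\nu\le1/2$ for $\nu\ge2$. We may thus take $\mathcal K=Ck^4\|b_V\|^{-4}$. ∎

## C Technical Definitions and Tools

We write $\mathcal W(j,\nu)$ for the law of $YY^\top$, where $Y\in\mathbb R^{j\times\nu}$ has independent standard Gaussian entries.

**(T1) Hypercontractivity** (Nelson, 1973). Let $X,Y$ be jointly Gaussian vectors with standard marginals and cross-covariance of operator norm at most $1/2$. Then $\|\mathbb E[f(Y)\mid X]\|_{1+4a}\le\|f(Y)\|_{1+a}$ for all $a>0$.

**(T2) Wishart Decomposition** (Muirhead, 1982, Section 3.2). Let $W\sim\mathcal W(j,\nu)$ with $\nu\ge j$. Its law is rotation invariant. Split off the first coordinate. Then $W_{11}$, $W_{21}/\sqrt{W_{11}}$ and $W_{22}-W_{21}W_{12}/W_{11}$ are independent, with laws $\chi^2_\nu$, standard Gaussian and $\mathcal W(j-1,\nu-1)$. For fixed $b\ne0$, $\|b\|^2/(b^\top W^{-1}b)\sim\chi^2_{\nu-j+1}$.

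**(T3) Extreme Eigenvalues** (Halko et al., 2011, Section 10.1). Let $W\sim\mathcal W(m,m+k)$ with $m\ge2$ and $k\ge4$. For $t\ge1$,
$$\mathbb P\Big(\lambda_{\max}(W)^{1/2}>\sqrt m+\sqrt{m+k}+t\Big)\le e^{-t^2/2},\qquad\mathbb P\Big(\lambda_{\min}(W)^{1/2}<\frac{k+1}{te\sqrt{m+k}}\Big)\le t^{-(k+1)}.$$
We use the first with $t=\sqrt m$ and the second with $t=2$.

**(T4) Accelerated Variance Reduction** (Allen-Zhu, 2017). Let $f=\frac1n\sum_if_i+\frac\lambda2\|\cdot\|^2$, with each $f_i$ convex and $L$-smooth. With $O((n+\sqrt{nL/\lambda})\log(1/\varepsilon))$ component gradients, Katyusha returns $u$ such that $\mathbb Ef(u)-\min f\le\varepsilon(f(0)-\min f)$.

**(T5) Matrix Chernoff Bound** (Tropp, 2012). Let $\hat H$ average $n$ independent copies of a random $p\times p$ matrix $A$ with mean $H_\star\succ0$ and $0\preceq A\preceq MH_\star$. Then $0.9H_\star\preceq\hat H\preceq1.1H_\star$ with probability at least $1-2p\,e^{-n/(300M)}$.
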